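# ONE SUPERMARTINGALE SUFFICES: A SHORT PROOF OF FINITE-LENGTH RECOVERY FOR TRELLIS-COUPLED WATERMARKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trellis-coupled watermarks spread a message over overlapping windows and recover it by maximizing a score. The main theorem of `TrellisMark` (Anonymous, 2027) bounds the probability that this recovery fails. Its proof chains three concentration bounds, one each for window selection, keyed projection, and token sampling. We prove the theorem with one supermartingale. After the score difference is recentered, its second moment is controlled by its mean, and the key enters only through a first moment. The analytic tools are the inequalities $1+x\le e^x\le 1+x+x^2$ on $[-1,1]$ and Markov's inequality. Under the original assumptions, we obtain the pairwise bound, the decoding bound, and the sufficient generation length. The argument also removes a prefactor of 3 and the explicit dependence on the number of heads.

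## 1 INTRODUCTION

A watermark lets the provider of a large language model (LLM) recognize generated text with a secret key (Kirchenbauer et al., 2023). Multi-bit schemes also carry a message, such as a user identifier (Yoo et al., 2024). One wrong symbol can name the wrong user, so a useful guarantee must cover the whole message.

Anonymous (2027) gives such a guarantee for `TrellisMark` (their Theorem 1, stated formally as their Theorem 2). The proof has three stages. An adaptive Chernoff bound shows that many contexts select windows on which a competitor differs from the embedded payload. A second shows that many keyed projections separate those windows. A supermartingale built from Hoeffding's lemma then controls the sampling noise. The first two stages establish that certain counts are large, although neither count appears in the conclusion. This suggests a question: *can the error be bounded without proving that these counts concentrate?*

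We show that it can. The conditional exponential moment of a recentered score difference is at most an affine function of the number of separating heads. Averaging that function over the key requires only linearity of expectation.

This note makes two contributions:

- We give a self-contained proof of the recovery theorem with one tail estimate and no intermediate thresholds. Section 4 explains the idea, and Appendix A contains the complete proof.
- We obtain a slightly stronger statement. The prefactor drops from 3 to 1, the heads need not be independent, and the sufficient length has an explicit constant.

## 2 Related Work

**Multi-bit Watermarking.** The closest work is Anonymous (2027), which contains the only earlier proof of the theorem known to us. The model, the margin assumption, the window count, the separation probability, and the union bound all come from that paper. We reprove the facts we use. Its regret bound for strength allocation is a separate result and is not treated here. PathMark also uses zero-padded overlapping windows, with main guarantees on distribution preservation and false positives (Qiu et al., 2026). CertMark (Batorski et al., 2026) and PIVOT (Zhang et al., 2026) bound decoding errors for different samplers and scores.

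**Random Coding.** Averaging an exponential bound on pairwise error over a random code is a classical method (Gallager, 1965), applied to convolutional codes by Viterbi (1967). Merhav (2019) treats random trellis codes with channel memory and mismatched decoding. We borrow this order of averaging. Because the generated text determines which key values are read next, we apply it one step at a time.

**Exponential Supermartingales.** Our supermartingale follows Freedman (1975), in the elementary form used by Beygelzimer et al. (2011, proof of Theorem 1). Howard et al. (2020) survey the method. Bounding an exponential moment when the mean controls the second moment is known in learning theory as passing from the Bernstein condition to the central condition (van Erven et al., 2015). These tools are standard. Our contribution is to combine them so that one supermartingale handles both the key and the sampling noise.

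## 3 Problem Formulation

Fix a finite field $\mathbb F_q$, integers $N,H,T\ge1$, and a memory $0\le r\le N$. Fix also a prompt and an embedded payload $\mathbf s\in\mathbb F_q^N$. Every payload is extended by zeros outside $[N]=\{1,\dots,N\}$. Its window at stage $j\in[N+r]$ is $\mathbf s_{j-r:j}=(s_{j-r},\dots,s_j)$.

The *context* at step $t$ consists of the preceding $n$ tokens. The key maps this context to a stage $J_t\in[N+r]$ and, for each head $h\in[H]$, to a vector $\mathbf a_{t,h}\in\mathbb F_q^{r+1}$ and a coloring $\chi_{t,h}$ of the vocabulary by $\mathbb F_q$. A candidate payload $\mathbf s'$ predicts the color

$$c_{t,h}(\mathbf s')=\langle\mathbf a_{t,h},\mathbf s'_{J_t-r:J_t}\rangle .$$

The encoder samples the token $y_t$ from a distribution determined by $\mathbf s$, the past, and the current keyed values. `TrellisMark` uses an exponential tilt of adaptive strength, but the form of the distribution plays no role below. The decoder returns any maximizer $\widehat{\mathbf s}$ of

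$$S_T(\mathbf s')=\sum_{t=1}^T\sum_{h=1}^H\mathbf 1\{\chi_{t,h}(y_t)=c_{t,h}(\mathbf s')\}.\tag{1}$$

This score includes the $r$ termination stages, as in Eq. 8 and Appendices C and G of Anonymous (2027). Our goal is to bound $\Pr[\widehat{\mathbf s}\ne\mathbf s]$ over the key and the sampled tokens. Logarithms are natural.

## 4 Recentering and Recovery

### 4.1 The Recentered Score Difference

Fix a competing payload. Let $X_t$ be the score that $\mathbf s$ gains over it at step $t$, let $g_t$ be the mean of $X_t$ just before sampling, and let $L_t$ count the heads on which the two predictions differ. The *margin condition* states that $\sum_t g_t\ge\eta\sum_tL_t$ for every competitor, where $\eta\in(0,1]$.

This condition says nothing about an individual step. We therefore replace $X_t$ by

$$X_t-g_t+\eta L_t .$$

Under the margin condition, the replacement cannot increase the total. The new variable has conditional mean exactly $\eta L_t$ and conditional second moment at most $2HL_t$, whether or not the condition holds. Both expressions are linear in $L_t$. A second-order bound on the exponential therefore leaves only the mean of $L_t$ to be estimated.

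### 4.2 Finite-Length Recovery

The resulting guarantee is as follows. Appendix A specifies the probability model and proves the full statement.

**Theorem 1 (Finite-length recovery).** *Suppose that fewer than $\gamma T$ distinct contexts occur with probability at most $\varepsilon_{\rm ctx}$, and that the margin condition fails with probability at most $\varepsilon_{\rm mar}$. Put $c_\star=\eta^2(1-1/q)/16$. In the random-key model, each payload $\widetilde{\mathbf s}$ at Hamming distance $d\ge1$ from $\mathbf s$ satisfies*

$$\Pr[S_T(\widetilde{\mathbf s})\ge S_T(\mathbf s)]\le\varepsilon_{\rm ctx}+\varepsilon_{\rm mar}+\exp\Big(-c_\star\frac{\gamma T}{N}(r+d)\Big).$$

*The decoding error is at most $\varepsilon_{\rm ctx}+\varepsilon_{\rm mar}+2/N$ whenever*

$$T\ge\frac{2N}{\gamma c_\star}\Big(1+\log\frac{qN}{r+1}\Big).\tag{2}$$

The original theorem has a factor 3 before the exponential and, in place of $c_\star$, the constant

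$$c_{\rm rec}=\frac1{16}\min\Big\{1,\ \frac{(1-1/q)H}{2},\ \eta^2(1-1/q)\Big\}\le c_\star .\tag{3}$$

The factor 3 and the three entries of the minimum correspond to the three stages of the original proof. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs. Both use the same window count and the same union bound over payloads.

| | Anonymous (2027) | This note |
|---|---|---|
| Tail estimates per competitor | 3 | 1 |
| Intermediate thresholds | 2 | 0 |
| Concentration results quoted | Adaptive Chernoff bound (twice), Hoeffding's lemma | None |
| Independence between heads | Used | Not used |

## 5 Conclusion

The recovery theorem for `TrellisMark` follows from a first moment over the key, a second moment over the token, and one application of Markov's inequality. As in the original work, context diversity and the margin condition are hypotheses, and verifying them for a particular language model is a separate problem.

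## AI USE STATEMENT

An AI model produced this note, including its proof. The note has not been refereed or formally verified.

## A Single-Supermartingale Recovery Analysis

We use the model and hypotheses of Anonymous (2027, Appendix C), and none of its results.

**Random-key model.** The keyed maps are independent uniformly random functions of the context, drawn once before generation. Let $\mathcal F_{t-1}$ be generated by the tokens and keyed values of steps $1,\dots,t-1$. Let $\mathcal G_t$ also include the keyed values and the sampling distribution of step $t$, so that $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$.

Set $I_t=1$ if the context at step $t$ was not used at an earlier step, and $I_t=0$ otherwise. Then $I_t$ is $\mathcal F_{t-1}$-measurable, and $\sum_tI_t$ is the number of distinct contexts. The key has not yet been read at a new context, which gives the only property of the model that we need:

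> **(K)** On $\{I_t=1\}$, for each head $h$, the pair $(J_t,\mathbf a_{t,h})$ is uniform on $[N+r]\times\mathbb F_q^{r+1}$ conditional on $\mathcal F_{t-1}$.

For a competitor $\widetilde{\mathbf s}\ne\mathbf s$, suppressed in the notation, define

$$
\begin{aligned}
X_t&=\sum_{h=1}^H\Big(\mathbf 1\{\chi_{t,h}(y_t)=c_{t,h}(\mathbf s)\}-\mathbf 1\{\chi_{t,h}(y_t)=c_{t,h}(\widetilde{\mathbf s})\}\Big),\\
L_t&=\sum_{h=1}^H\mathbf 1\{c_{t,h}(\mathbf s)\ne c_{t,h}(\widetilde{\mathbf s})\},\qquad g_t=\mathbb E[X_t\mid\mathcal G_t].
\end{aligned}
$$

Then $\sum_tX_t=S_T(\mathbf s)-S_T(\widetilde{\mathbf s})$, and $L_t$ is $\mathcal G_t$-measurable. A head with equal predictions contributes zero to $X_t$, so $|X_t|\le L_t\le H$ and hence $|g_t|\le L_t$.

**Assumption 1 (Diversity and margin).** *There are $\gamma,\eta\in(0,1]$ such that:*

1. *with probability at least $1-\varepsilon_{\rm ctx}$, we have $\sum_{t=1}^TI_t\ge\gamma T$;*
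2. *with probability at least $1-\varepsilon_{\rm mar}$, we have $\sum_{t=1}^Tg_t\ge\eta\sum_{t=1}^TL_t$ for all competitors at once.*

**Theorem 2 (Finite-length recovery, full statement).** *Assume (K) and Assumption 1. Put $\varepsilon=\varepsilon_{\rm ctx}+\varepsilon_{\rm mar}$, $c_\star=\eta^2(1-1/q)/16$, and $a=c_\star\gamma T/N$. Each $\widetilde{\mathbf s}$ at Hamming distance $d\ge1$ from $\mathbf s$ satisfies*

$$\Pr[S_T(\widetilde{\mathbf s})\ge S_T(\mathbf s)]\le\varepsilon+e^{-a(r+d)}.\tag{4}$$

*The decoder satisfies*

$$\Pr[\widehat{\mathbf s}\ne\mathbf s]\le\varepsilon+e^{-ar}\Big[\big(1+(q-1)e^{-a}\big)^N-1\Big],\tag{5}$$

*and the right side of Eq. 5 is at most $\varepsilon+2/N$ under Eq. 2.*

*Proof.* Fix $\widetilde{\mathbf s}$ at distance $d$ from $\mathbf s$, and put

$$W_t=\frac{\eta}{4H}\,(g_t-X_t-\eta L_t),\qquad b=\frac{c_\star(r+d)}{N}.$$

We first average over the token. We have $|W_t|\le3/4$. Since $\operatorname{Var}(X_t\mid\mathcal G_t)\le L_t^2\le HL_t$ and $\eta\le1$,

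$$\mathbb E[W_t\mid\mathcal G_t]=-\frac{\eta^2L_t}{4H},\qquad
\mathbb E[W_t^2\mid\mathcal G_t]=\frac{\eta^2}{16H^2}\Big(\operatorname{Var}(X_t\mid\mathcal G_t)+\eta^2L_t^2\Big)\le\frac{\eta^2L_t}{8H}.$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives

$$\mathbb E[e^{W_t}\mid\mathcal G_t]\le1-\frac{\eta^2}{8}\cdot\frac{L_t}{H}.\tag{6}$$

We next average over the key. The windows of the two payloads differ at the $d$ stages where their symbols differ, and also at the $r$ stages following the last of these. That makes $r+d$ of the $N+r\le2N$ stages. At any such stage, a uniform vector separates the two windows with probability $1-1/q$, because its inner product with their nonzero difference is uniform on $\mathbb F_q$. Take conditional expectations in Eq. 6, using (K) for each head when $I_t=1$ and $L_t\ge0$ when $I_t=0$:

$$\mathbb E[e^{W_t}\mid\mathcal F_{t-1}]\le1-\frac{\eta^2}{8}\Big(1-\frac1q\Big)\frac{r+d}{2N}\,I_t=1-bI_t\le e^{-bI_t}.\tag{7}$$

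As $I_t$ is $\mathcal F_{t-1}$-measurable, Eq. 7 says that $M_t=\exp\big(\sum_{\tau\le t}(W_\tau+bI_\tau)\big)$ is a supermartingale with $M_0=1$. Thus $\mathbb E[M_T]\le1$.

Let $\mathcal E$ be the event that both conditions in Assumption 1 hold. It does not depend on $\widetilde{\mathbf s}$, and $\Pr[\mathcal E^c]\le\varepsilon$. If $\mathcal E$ holds and $S_T(\widetilde{\mathbf s})\ge S_T(\mathbf s)$, then $\sum_t(g_t-\eta L_t)\ge0\ge\sum_tX_t$. Hence $\sum_tW_t\ge0$ and $M_T\ge e^{b\gamma T}=e^{a(r+d)}$. By Markov's inequality,

$$\Pr\big[\mathcal E\cap\{S_T(\widetilde{\mathbf s})\ge S_T(\mathbf s)\}\big]\le e^{-a(r+d)}.\tag{8}$$

Adding $\Pr[\mathcal E^c]$ proves Eq. 4.

A decoding error requires some competitor to tie or beat $\mathbf s$, and $n_d=\binom Nd(q-1)^d$ competitors lie at distance $d$. Summing Eq. 8 gives

$$\Pr[\widehat{\mathbf s}\ne\mathbf s]\le\varepsilon+\sum_{d=1}^Nn_d\,e^{-a(r+d)},$$

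which is Eq. 5 by the binomial theorem.

For the last claim, put $w=r+1\le qN$ and $K=eqN/w\ge e$. Since $w^d/d!\le e^w$ and both $d$ and $w$ are at most $r+d$,

$$n_d\le\frac{(qN)^d}{d!}\le\Big(\frac{qN}{w}\Big)^de^w\le K^{r+d}.$$

In particular, $N\le n_1\le K^{r+1}$. Eq. 2 says exactly that $e^{-a}\le K^{-2}$, so

$$\sum_{d=1}^Nn_d\,e^{-a(r+d)}\le\sum_{d\ge1}K^{-(r+d)}\le2K^{-(r+1)}\le\frac2N.\qquad\square$$

**Interpretation and recovery scaling.** The right sides of Eqs. 4 and 5 decrease in $a$, and $c_{\rm rec}\le c_\star$ by Eq. 3. They therefore imply both inequalities in Theorem 2 of Anonymous (2027), for all $H\ge1$ and $0\le r\le N$.

For the length scaling in their Theorem 1, put $\Lambda=1+\log\frac N{r+1}$. Since $\Lambda\ge1-\log2>1/4$, we have $\log K=\Lambda+\log q\le(1+4\log q)\Lambda$. Eq. 2 thus holds whenever

$$T\ge(2+8\log q)\,\frac{N}{\gamma c_{\rm rec}}\Big(1+\log\frac N{r+1}\Big).$$

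This is the original sufficient scaling, whose implied constant also depends on $q$. The $o(1)$ error term is at most $2/N$, uniformly in $r$. For fixed $q$, $\gamma$, and $\eta$, the sufficient length is $O(N\log N)$ when $r$ is fixed and $O(N)$ when $r=\Theta(N)$.

Finally, $c_{\rm rec}=c_\star$ for $H\ge2$, which is the saturation noted in the original theorem. For $H=1$, we have $c_\star/c_{\rm rec}=\max\{1,2\eta^2\}$. At a given margin $\eta$, one head therefore already attains the saturated constant. This is compatible with the reported empirical gain from a second head, because changing $H$ changes the sampler and may change the parameters for which Assumption 1 holds.
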